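# An Unconditional $n^{1/2-o(1)}$ Lower Bound for Equivariant Interior-point Algorithms of Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract** The best kernel-based interior-point methods (IPMs) for semi-definite optimization (SDO) perform one large update in about $\sqrt n$ iterations. We prove that the exponent $1/2$ is optimal in a broad class of algorithms. An algorithm in this class works in rounds on arrays with a fixed number of indices, and it does not use the numbering of the variables or constraints. It may read all the data and apply arbitrary functions. For fixed $\delta>0$, large $n$ and $1\le L\le n$, it needs more than $n^{-\delta}\sqrt{nL}$ rounds in the worst case to divide the duality gap by $2^L$. This holds already for linear optimization with an exactly central starting point. No complexity hypothesis and no neighborhood of the central path is assumed. A Nesterov–Todd step for any kernel function takes $O(\log n)$ rounds, so no choice of kernels and step sizes can lower the exponent. Algorithms that break symmetry, for example by sampling indices, are not covered.

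**Keywords** Semi-definite optimization, Kernel function, Interior-point algorithm, Lower bound, Weisfeiler–Leman refinement

## 1. Introduction

This paper asks how few iterations an IPM for SDO can need. We consider the pair

$$(P)\quad \min\{C\bullet X:\ A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},$$

where $C$ and the $A_i$ are symmetric matrices of order $n$ and the $A_i$ are linearly independent. Diagonal data give linear optimization (LO).

Peng, Roos and Terlaky [15] and Bai, El Ghami and Roos [4] replaced the logarithmic barrier by other kernel functions. They reduced the large-update iteration bound from $O(n\log\frac n\epsilon)$ to $O(\sqrt n\log n\log\frac n\epsilon)$. Zhao and Zhang [21] studied the kernel

$$\psi(t)=\frac{t^2-1}{2}-(t-1)e^{p(1/t-1)},\qquad 1\le p<2, \tag{1}$$

and obtained $O(p^{-1}\sqrt n(\log n)^2\log\frac n\epsilon)$ iterations. Both their bound and their experiments improve as $p$ grows. One may therefore hope that a steeper kernel, an adaptive kernel or some other direction removes the factor $\sqrt n$. The weighted barriers of Lee and Sidford [14] and of Song and Zhang [19] replace it by roughly $\sqrt m$, which does not help when $m=\Theta(n)$.

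The known iteration lower bounds concern particular directions or paths. Todd and Ye [20] showed that long-step methods with the classical directions may need about $n^{1/3}$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [8] reached nearly $\sqrt n$ for methods that follow the logarithmic central path. Their examples have dimension $O(\log n)$, so reweighting makes them easy. The bounds in [1, 2] concern paths of self-concordant barriers and need extremely large ranges of the barrier parameter. The P-completeness results [9, 13] apply to general algorithms, but they yield only conditional lower bounds.

Motivated by [21], we prove a lower bound that does not refer to any direction, barrier or path. The usual IPMs are built from matrix products, linear solves, matrix functions and entrywise operations. None of these depends on how the indices are numbered. We call an algorithm *equivariant of arity $k$* if it works in this way on arrays with at most $k$ indices; Section 3 gives the exact definition. Our main result is the following.

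> For fixed $k$ and $\delta>0$, large $n$ and $1\le L\le n$, an equivariant algorithm of arity $k$ needs more than $n^{-\delta}\sqrt{nL}$ rounds in the worst case to reduce the duality gap from $n$ to $n2^{-L}$. This holds even if the data are diagonal and both starting matrices are the identity.

For $L=n^{o(1)}$ this matches the known upper bounds up to a factor $n^{o(1)}$. The case $L=1$ corresponds to one large update. Some restriction on the algorithm is to be expected, because such a bound on the depth of all polynomial-size circuits would separate P from NC.

The model is Weisfeiler–Leman refinement, whose relevance to LO is known [3, 11]. Our proof that two problems look alike follows the approach of Cai, Fürer and Immerman [6] and uses Hella's bijection argument [12]. Round lower bounds for identifying graphs and other structures appear in [5, 10].

The new difficulty is numerical. A direct encoding of $T$ successive deductions as an LO problem amplifies errors by $2^{\Theta(T)}$, so it says little about a single update. We remove this amplification using only $T^{2+o(1)}$ variables. The tools are local distributions in the sense of Sherali and Adams [18], polynomial fingerprints, and local decoding of Hadamard codes. Codes and local distributions were also combined in [13]. Our use of fingerprints at several time scales resembles tree codes [17].

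Section 2 collects preliminaries, and Section 3 describes the generic algorithm. Section 4 constructs certain test functions and proves their properties. The lower bound is derived in Section 5 and applied to IPMs in Section 6. Section 7 contains concluding remarks.

We write $E$ for an identity matrix, $e$ for an all-one vector, and $A\bullet X=\mathrm{Tr}(AX)$. The field with $q$ elements is $\mathbb F_q$. The indicator of a condition is $\mathbf 1(\cdot)$, and $\mathbb E$ denotes the uniform average. For a real function $f$ we put $\bar f=1-f$.

## 2. Preliminaries

**Definition 2.1** The pair $(P),(D)$ is *normalized* if $C=E$ and $b_i=\mathrm{Tr}A_i$ for all $i$. An *$L$-solution* is a feasible triple $(X,y,S)$ with $X\bullet S\le n2^{-L}$.

For a normalized problem, $(E,0,E)$ is the point of the central path with $\mu=1$, and its duality gap is $n$.

We recall the Nesterov–Todd (NT) step for a kernel function $\psi$. Given a strictly feasible triple and $\mu>0$, let

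$$D=\big(X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}\big)^{1/2},\qquad V=\frac{DSD}{\sqrt\mu},\qquad \tilde A_i=\frac{DA_iD}{\sqrt\mu}.$$

The search direction is determined by

$$\begin{gathered}\sum_j(\tilde A_i\bullet\tilde A_j)\Delta y_j=\tilde A_i\bullet\psi'(V),\qquad i=1,\dots,m,\\ \Delta S=-\sum_j\Delta y_jA_j,\qquad \Delta X=-\sqrt\mu\,D\psi'(V)D-D^2\Delta S\,D^2 .\end{gathered}\tag{2}$$

**Theorem 2.2** (Chapter 7 in [7]) Started at $(E,0,E)$, the small-update method with the logarithmic kernel and full NT steps finds an $L$-solution of a normalized problem in $O(\sqrt nL)$ iterations, for $L\ge1$.

Next we introduce a way of proving inequalities for LO problems. Let $G$ be a finite vector space. Suppose that a labelled family of linear maps on $G$, called *probes*, is given, and that each probe takes at most $B$ values. A *view* $v$ is a set of probes, and $v(z)$ is the list of their values at $z\in G$.

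**Definition 2.3** Let $f,g:G\to\mathbb R$. A family $\mathcal V$ of views *certifies* $f\sqsubseteq g$ if

$$g(z)-f(z)=\sum_{v\in\mathcal V}a_v(v(z))\qquad(z\in G)$$

for some nonnegative functions $a_v$. The *width* of $\mathcal V$ is the largest number of probes in one of its views. Its *size* is $\sum_{v\in\mathcal V}|v(G)|$.

For $\varphi:G\to\mathbb R$ and $a\in v(G)$, let $\hat\varphi(v,a)$ be the average of $\varphi$ on the fibre $\{z:v(z)=a\}$. All fibres of $v$ have the same cardinality. Hence every function $f$ on $v(G)$ satisfies

$$\mathbb E_z\big[\varphi(z)f(v(z))\big]=\frac1{|v(G)|}\sum_{a}f(a)\hat\varphi(v,a). \tag{3}$$

**Lemma 2.4**

(a) Certified inequalities can be multiplied by nonnegative numbers, added and chained. The union of their families certifies the result.

(b) If $f\sqsubseteq g$ and $0\sqsubseteq h$, then $fh\sqsubseteq gh$. The width is at most the sum of the two widths, and the size is at most the product of the two sizes.

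(c) If $\mathcal V$ certifies $f\sqsubseteq g$ and $\hat\varphi(v,\cdot)\ge0$ for all $v\in\mathcal V$, then $\mathbb E[\varphi f]\le\mathbb E[\varphi g]$.

*Proof* Part (a) is immediate. For (b), multiply the two sums and use the views $v\cup v'$, noting that $|(v\cup v')(G)|\le|v(G)||v'(G)|$. Part (c) follows from (3). $\square$

The function $\varphi$ in (c) is allowed to take negative values.

## 3. A Generic Equivariant Algorithm for SDO

Let $I$ be the disjoint union of the $m$ constraint indices and the $n$ matrix indices. Fix $k\ge3$. The algorithm keeps a *state* $\chi(\mathbf i)$ for each tuple $\mathbf i\in I^k$.

For $u\in I$, there are $(k+1)^k$ ways to form a $k$-tuple by choosing positions of $(i_1,\dots,i_k,u)$, with repetition allowed. Let $\chi[\mathbf i,u]$ list the states of these tuples in a fixed order.

---

**Equivariant Algorithm of Arity $k$**

**Input:** a normalized problem.

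**begin**

For each $\mathbf i\in I^k$, let $\chi_0(\mathbf i)$ record, by position:

- which entries of $\mathbf i$ are constraint indices;
- which entries of $\mathbf i$ are equal;
- all numbers $(A_a)_{jl}$ and $b_a$ whose indices occur in $\mathbf i$.

**for** $s=1,\dots,R$ **do**, for all $\mathbf i\in I^k$ simultaneously,

$$\chi_s(\mathbf i):=F_s\big(\text{the multiset of the lists }\chi_{s-1}[\mathbf i,u],\ u\in I\big). \tag{4}$$

Read $X_{jl}$ and $S_{jl}$ from $\chi_R(j,l,\dots,l)$, and $y_a$ from $\chi_R(a,\dots,a)$.

**end**

---

One execution of (4) is a *round*. The states may be arbitrary objects. The maps $F_s$ and the maps used to read the output are also arbitrary, and they may depend on $m$, $n$ and $L$.

An array with at most $k$ indices is *available* if each of its entries can be read from the state of the corresponding tuple, padded by repeating the last index. A scalar is available if it can be read from every state.

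**Lemma 3.1** With arity $3$, the following can be computed from available arrays, with absolute constants in the bounds.

(a) A sum over one index of any function of available entries, with at most three free indices, takes one round. This includes matrix products and traces.

(b) The eigenvalues of a symmetric matrix $M$, and any matrix function $f(M)$, take $O(\log n)$ rounds.

(c) An NT step for any $\psi$, $\mu$ and step sizes, together with a test of positive definiteness of the new iterates, takes $O(\log n)$ rounds.

*Proof* Part (a) is a special case of (4), since states can retain their earlier contents.

For (b), note that $M$ has order at most $\max(m,n)\le n^2$. Repeated doubling makes all powers of $M$ up to this order available in $O(\log n)$ rounds. Their traces determine the eigenvalues. Then $f(M)$ is obtained from the polynomial that interpolates $f$ at the eigenvalues.

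For (c), parts (a) and (b) give $D$, $V$, $\psi'(V)$ and all $\tilde A_i$. The matrix $(\tilde A_i\bullet\tilde A_j)$ takes two summations, and its inverse is a matrix function. The rest of (2) consists of sums and products. The test follows from (b). $\square$

**Remark 3.1** A state may be a function of parameters. Thus a step can be computed for all kernels and all step sizes at once, and one can be selected by any criterion based on the resulting eigenvalues. In particular, exact line search takes $O(\log n)$ rounds. So does a corrector step, or a reweighting by exact leverage scores. Any number of such computations can run side by side.

The model excludes choices that depend on the numbering of the indices, and random numbers attached to individual indices. A Cholesky factorization used only to solve (2) exactly is harmless, since the direction does not depend on the pivot order.

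## 4. Properties of the Test Functions

Fix $k\ge3$ and a power of two $r\ge32$. Put

$$K=(k+1)r,\qquad d=(r+3)(2K+1),\qquad c=r^d .$$

Let $q$ be a power of $r$, so that $\mathbb F_r\subseteq\mathbb F_q$. Let $B=q^c$ and $2\le T\le B^r$. In this section and the next, implied constants depend only on $k$ and $r$, and $q$ is sufficiently large in terms of $k$ and $r$.

A *block* is an element of $\mathbb F_q^c$, which we identify with a polynomial of degree less than $c$. Let $G=(\mathbb F_q^c)^d$. Given invertible linear maps $M_0,\dots,M_T$ of $G$, write

$$M_tz=(w_t^1,\dots,w_t^d).$$

Then $w_{t+1}^i=\sum_{l=1}^d\Gamma_t^{il}w_t^l$, where the matrices $\Gamma_t^{il}$ form $M_{t+1}M_t^{-1}$. Let $\Sigma$ be the set of all families $\sigma=(\sigma_u)_{u\in\mathbb F_r^d}$ with $\sigma_u\in\mathbb F_q$. Thus $|\Sigma|=B$.

The *probes of time $t$* are the following linear functions of $z$:

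1. the combinations $w_t[u]=\sum_iu_iw_t^i$ for $u\in\mathbb F_r^d$, which include the blocks $w_t^i$;
2. the fingerprints $h_{t,\sigma}=\big(w_t[u](\sigma_u)\big)_{u\in\mathbb F_r^d}$ for $\sigma\in\Sigma$, where the polynomial $w_t[u]$ is evaluated at $\sigma_u$;
3. if $t<T$, the partial sums $\sum_{l\le l'}\Gamma_t^{il}w_t^l$ for $1\le i,l'\le d$.

Each probe takes at most $B$ values, and there are at most $2B$ probes of each time. The first lemma says that a few early probes reveal nothing about a few late ones.

**Lemma 4.1** The maps $M_t$ can be chosen with the following property. Let $0\le t\le T$. Let $\Pi_1$ be a set of at most $K$ probes of times less than $t$, and let $\Pi_2$ be a set of at most $K$ probes of times greater than $t$. Then for all $g_1,g_2\in G$ there is $g\in G$ such that

$$\pi(g)=\pi(g_1)\quad(\pi\in\Pi_1),\qquad \pi(g)=\pi(g_2)\quad(\pi\in\Pi_2).$$

*Proof* Let $U_i$ be the space of linear forms spanned by the coordinates of the probes in $\Pi_i$. Then $|U_i|\le B^K$, and it suffices to have $U_1\cap U_2=\{0\}$.

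Choose the $M_s$ independently and uniformly. Replace $M_s$ by $M_sM$ for all $s>t$, where $M$ is one more independent uniform invertible map. This preserves the joint distribution. It leaves the probes in $\Pi_1$ unchanged and composes those in $\Pi_2$ with $M$. Each nonzero form in $U_2$ thereby becomes a uniform nonzero form. Hence

$$\Pr\big(U_1\cap U_2\ne\{0\}\big)\le B^{2K-d}.$$

There are fewer than $B^{r+2}$ probes, so there are at most $B^{(r+2)(2K+1)}$ choices of $(t,\Pi_1,\Pi_2)$. By the choice of $d$, the total failure probability is at most $1/B$. $\square$

We fix such maps and define the test functions

$$H_{t,\sigma}=\mathbf 1(h_{t,\sigma}=0),\qquad \Phi_t=\mathbb E_\sigma H_{t,\sigma},\qquad Z_t=\Phi_t^4,\qquad \nu_t=\sum_{i=1}^d\mathbf 1(w_t^i\ne0).$$

The function $Z_t$ approximates $\mathbf 1(z=0)$, using only probes of time $t$.

Two observations will be used repeatedly. First, $H_{t,\sigma}$, $\Phi_t$ and their complements are certified nonnegative with width $1$. The same holds for $Z_t$ and $\bar Z_t$ with width $4$, because $Z_t$ is an average of products of four indicators. By Lemma 2.4, *deleting factors* from a product of such functions gives a certified upper bound. Its width is at most the sum of the widths of all the factors.

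Second, call a certificate *small* if its width is at most $13$ and its probes belong to at most three times. A small certificate has $O(B^{13})$ views, and hence size $O(B^{26})$.

**Lemma 4.2** Let $\rho=(2c/q)^{c-c/r}$, so that $\rho=O(B^{-1+1/r})$. Then $\nu_t\Phi_t\sqsubseteq\rho\nu_t$, with width $3$ and probes of time $t$.

*Proof* Fix $i$ and put $f=\mathbf 1(w_t^i\neq0)$. Let $\beta_u$ be the fraction of the points of $\mathbb F_q$ at which $w_t[u]$ vanishes. For $U\subseteq\mathbb F_r^d$ define

$$\Phi_U=\prod_{u\in U}\beta_u=\mathbb E_\sigma\prod_{u\in U}\mathbf 1\big(w_t[u](\sigma_u)=0\big).$$

Each product on the right depends on the single probe $h_{t,\sigma}$. Hence $0\sqsubseteq\Phi_U\sqsubseteq1$ with width $1$. We show by induction on $|U|\ge c/r$ that

$$f\Phi_U\sqsubseteq(2c/q)^{|U|-c/r}f .$$

The case $|U|=c/r$ is clear. Suppose that $|U|>c/r$. The lines parallel to the $i$th axis partition $\mathbb F_r^d$ into $c/r$ sets. So two elements $u,u'\in U$ differ only in coordinate $i$, and $w_t[u]-w_t[u']$ is a nonzero multiple of $w_t^i$.

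If $f=1$, one of these two polynomials is nonzero and has fewer than $c$ roots. Therefore

$$f\beta_u\beta_{u'}\le\frac cq\,f(\beta_u+\beta_{u'}).$$

Both sides depend only on $w_t[u]$ and $w_t[u']$, so this inequality is certified with width $2$. Multiplying by $\Phi_{U\setminus\{u,u'\}}$ gives, with width $3$,

$$f\Phi_U\sqsubseteq\frac cq\,f\big(\Phi_{U\setminus\{u\}}+\Phi_{U\setminus\{u'\}}\big).$$

This completes the induction. Take $U=\mathbb F_r^d$ and sum over $i$. $\square$

**Lemma 4.3** The following inequalities have small certificates of width at most $8$. Those involving $t+1$ require $t<T$.

(a) $\bar H_{t,\sigma}\sqsubseteq c\nu_t$, $\ \bar Z_t\sqsubseteq4c\nu_t$, $\ \nu_{t+1}\sqsubseteq d\nu_t$ and $\nu_t\sqsubseteq2d\bar Z_t$.

(b) $Z_tf\sqsubseteq B^{-3}\bar Z_t$ for each $f\in\{\bar H_{t,\sigma},\bar Z_t,\bar Z_{t+1}\}$.

(c) $\sum_{\sigma}H_{t,\sigma}\bar Z_t\sqsubseteq8cdB\rho\,\bar Z_t$.

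*Proof* If each of the blocks $a,a'$ is a function of one probe, then

$$\mathbf 1(a+a'\ne0)\sqsubseteq\mathbf 1(a\ne0)+\mathbf 1(a'\ne0)$$

with width $2$. Building $w_t[u]$ one summand at a time gives $\mathbf 1(w_t[u]\ne0)\sqsubseteq\nu_t$. In the same way the partial sums give $\mathbf 1(w^i_{t+1}\ne0)\sqsubseteq\nu_t$, and so $\nu_{t+1}\sqsubseteq d\nu_t$. Next,

$$\bar H_{t,\sigma}\sqsubseteq\sum_u\mathbf 1\big(w_t[u](\sigma_u)\ne0\big)\sqsubseteq\sum_u\mathbf 1(w_t[u]\ne0)\sqsubseteq c\nu_t .$$

It follows that

$$\bar Z_t=\bar\Phi_t(1+\Phi_t+\Phi_t^2+\Phi_t^3)\sqsubseteq4\bar\Phi_t\sqsubseteq4c\nu_t$$

with width $4$. Four applications of Lemma 4.2 give, with width $6$,

$$\nu_tZ_t\sqsubseteq\rho^4\nu_t. \tag{5}$$

Hence $\nu_t=\nu_t\bar Z_t+\nu_tZ_t\sqsubseteq d\bar Z_t+\rho^4\nu_t$. Since $\rho^4\le\frac12$, this proves (a).

Each $f$ in (b) satisfies $f\sqsubseteq4cd\nu_t$ with width at most $4$. Multiply by $Z_t$ and apply (5) and (a). This gives $Z_tf\sqsubseteq8cd^2\rho^4\bar Z_t$. The coefficient is $O(B^{-4+4/r})$, so it is at most $B^{-3}$.

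Finally, $\Phi_t\bar Z_t\sqsubseteq4c\Phi_t\nu_t\sqsubseteq4c\rho\nu_t\sqsubseteq8cd\rho\bar Z_t$. Multiplying by $B$ gives (c). $\square$

The next lemma is the source of the exponent $1/2$. It makes a time interval $B$ times longer, at a cost of a factor $B^2$ in size. Each subinterval is treated conditionally on just one fingerprint, and different subintervals use different fingerprints.

**Lemma 4.4** Let $0\le j\le r/2$ and $\eta_j=B^{-2+2j/r}$. If $0\le t\le T-B^j$, then

$$Z_t\bar Z_{t+B^j}\sqsubseteq\eta_j\bar Z_t,$$

with width at most $13+j$ and size $O(B^{2j+26})$.

*Proof* The case $j=0$ follows from Lemma 4.3(b). Assume the claim for some $j<r/2$, and let $t+B^{j+1}\le T$. Write $\eta=\eta_j\le1/B$ and $t_i=t+iB^j$. Enumerate $\Sigma$ as $\sigma^1,\dots,\sigma^B$, and put

$$H_i=H_{t,\sigma^i},\qquad a_i=Z_t\bar Z_{t_i},\qquad \Delta_i=Z_{t_{i-1}}\bar Z_{t_i}.$$

For $1\le i\le B$, deleting factors gives

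$$a_i=a_i\bar Z_{t_{i-1}}+Z_tH_i\Delta_i+Z_t\bar H_i\Delta_i\ \sqsubseteq\ a_{i-1}+H_i\Delta_i+Z_t\bar H_i .$$

We multiply the induction hypothesis for the $i$th subinterval by $H_i$ and obtain

$$H_i\Delta_i\sqsubseteq\eta H_i\bar Z_{t_{i-1}}. \tag{6}$$

Deleting factors again,

$$H_i\bar Z_{t_{i-1}}=H_i\bar Z_{t_{i-1}}(Z_t+\bar Z_t)\sqsubseteq a_{i-1}+H_i\bar Z_t .$$

Together with Lemma 4.3(b), these inequalities yield

$$a_i\sqsubseteq(1+\eta)a_{i-1}+(\eta H_i+B^{-3})\bar Z_t,\qquad a_0\sqsubseteq B^{-3}\bar Z_t .$$

All terms are certified nonnegative, and $(1+\eta)^B\le3$. We iterate the recurrence and apply Lemma 4.3(c):

$$a_B\sqsubseteq3\Big(\eta\sum_{i=1}^BH_i+(B+1)B^{-3}\Big)\bar Z_t\sqsubseteq3\big(8cdB\rho\,\eta+(B+1)B^{-3}\big)\bar Z_t .$$

Since $\eta\ge B^{-2}$, the last coefficient is $O(B^{1/r}\eta)$. It is therefore at most $B^{2/r}\eta=\eta_{j+1}$.

It remains to count. Each of the $B$ inequalities (6) adds one fixed probe to the views of an earlier certificate. This raises the width by at most $1$ and multiplies the size by at most $B$. All other steps use $O(B)$ small certificates. The total size is

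$$B^2\cdot O(B^{2j+26})+O(B^{27})=O(B^{2j+28}).\qquad\square$$

**Lemma 4.5** Let $T=\Lambda B^j$ with integers $0\le j\le r/2$ and $1\le\Lambda\le L$. Put $\lambda=(3/4)^L$, and for a block $\omega$ define

$$f_\omega=\bar Z_0+\lambda Z_0\,\mathbf 1(w_T^1\ne\omega).$$

If $\omega\ne0$, then $\lambda\sqsubseteq f_\omega$, with width at most $r$ and size $O(\Lambda B^{2j+26})$.

*Proof* Let $Y_i=\bar Z_{iB^j}$. Lemma 4.4 gives $\bar Y_{i-1}Y_i\sqsubseteq Y_{i-1}/B$. Writing $Y_i=Y_{i-1}Y_i+\bar Y_{i-1}Y_i$ and deleting factors, we get

$$Y_i\sqsubseteq(1+1/B)Y_{i-1},\qquad Z_0Y_i\sqsubseteq Z_0Y_{i-1}+Y_{i-1}/B .$$

Sum the second inequality over $i$, and use the first together with Lemma 4.3(b). This gives

$$Z_0\bar Z_T\sqsubseteq\big(B^{-3}+(1+1/B)^\Lambda-1\big)\bar Z_0\sqsubseteq\big((1+2/B)^L-1\big)\bar Z_0 .$$

By the binomial theorem, $2d\big((1+2/B)^L-1\big)\le(1+4d/B)^L-1$. This is at most $\lambda^{-1}-1$ when $B\ge12d$. Lemma 4.3(a) now yields

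$$Z_0\mathbf 1(w_T^1\ne0)\sqsubseteq2dZ_0\bar Z_T\sqsubseteq(\lambda^{-1}-1)\bar Z_0 .$$

For $\omega\neq0$ we have $1\sqsubseteq\mathbf 1(w_T^1\ne0)+\mathbf 1(w_T^1\ne\omega)$ with width $1$. Therefore

$$\lambda=\lambda\bar Z_0+\lambda Z_0\sqsubseteq\lambda\bar Z_0+(1-\lambda)\bar Z_0+\lambda Z_0\mathbf 1(w_T^1\ne\omega)=f_\omega .$$

We used $\Lambda$ certificates from Lemma 4.4 and $O(\Lambda)$ small ones. The width is at most $13+r/2\le r$. $\square$

## 5. Analysis of the Algorithm for SDO

We now construct two problems with different optimal values, and then show that they are hard to tell apart. We keep the notation of Lemma 4.5 and fix a nonzero block $\gamma$.

The *objective views* are the sets

$$\{h_{0,\sigma^1},\dots,h_{0,\sigma^4},w_T^1\},\qquad(\sigma^1,\dots,\sigma^4)\in\Sigma^4.$$

Let $\mathcal V$ consist of these views and of the certificate for $\lambda\sqsubseteq f_\gamma$. Put

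$$J=\{(v,a):v\in\mathcal V,\ a\in v(G)\},\qquad n_1=|J|=O(\Lambda B^{2j+26}).$$

Let $Q$ be the orthogonal projector of $\mathbb R^J$ onto the subspace

$$W=\{\hat\varphi:\ \varphi:G\to\mathbb R,\ \mathbb E\varphi=0\}.$$

By (3), $e$ is orthogonal to $W$.

The function $f_\omega$ is an average over $\Sigma^4$ of functions of the objective views. Each of these equals $1$ if one of its fingerprints is nonzero, and equals $\lambda\mathbf 1(w_T^1\ne\omega)$ otherwise. Applying (3) to this representation defines a vector $\ell_\omega\ge0$ in $\mathbb R^J$. It is supported on the objective views and satisfies

$$\ell_\omega^T\hat\varphi=\mathbb E[\varphi f_\omega].$$

For $\omega\in\{0,\gamma\}$ and an integer $N\ge1$, let $(P_\omega)$ be the following problem. Its variables are $x,x',x''\in\mathbb R_+^J$ and $\xi\in\mathbb R_+^N$. It minimizes the sum of all variables subject to

$$\begin{aligned}(E-Q)(x-e)+Q(x'-e)&=0,\\ x'+x''&=2e,\\ \xi_l-\ell_\omega^T(x-e)&=1,\qquad l=1,\dots,N.\end{aligned}\tag{7}$$

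We regard $(P_\omega)$ as an SDO problem with diagonal data, of order $n=3n_1+N$. This does not change its optimal value, because the diagonal of a feasible matrix is a feasible vector.

The group $G$ acts on $J$ by $(v,a)+g=(v,a+v(g))$. These permutations correspond to translations of $\varphi$, so they preserve $W$ and $Q$. Let $v$ be an objective view. If its fingerprints vanish at $g$ and $w_T^1(g)=\gamma$, then

$$\ell_\gamma\big((v,a)+g\big)=\ell_0(v,a)\qquad(a\in v(G)). \tag{8}$$

**Lemma 5.1** Both problems are normalized and have linearly independent constraints. They have the same vector $b$, and

$$\mathrm{opt}(P_\gamma)-\mathrm{opt}(P_0)\ge N\lambda .$$

*Proof* The all-one vector satisfies (7), so the problems are normalized. The first group of equations has the matrix $[E-Q,\ Q]$, whose rows are orthonormal. Every other equation contains a variable that occurs nowhere else. Hence the constraints are independent.

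For each objective view, Lemma 4.1 with $t=1$ provides a vector $g$ for which (8) holds. Summing (8) gives $\ell_0^Te=\ell_\gamma^Te$. Call this number $\vartheta$. Then $\vartheta=\mathbb Ef_0\le1$. The right-hand sides of the three groups are $1$, $2$ and $1-\vartheta$ in both problems.

The two terms in the first equation of (7) are orthogonal, so both vanish. Thus every feasible $x$ equals $\hat\varphi$ for some $\varphi$ with $\mathbb E\varphi=1$. In particular $e^Tx=n_1$, and the objective value is

$$3n_1+N\big(1-\vartheta+\mathbb E[\varphi f_\omega]\big).$$

For $\omega=\gamma$, Lemmas 2.4(c) and 4.5 give $\mathbb E[\varphi f_\gamma]\ge\lambda$. For $\omega=0$, take

$$\varphi=|G|\,\mathbf 1(z=0),\qquad x=\hat\varphi,\qquad x'=x''=e,\qquad \xi=(1-\vartheta)e.$$

Since $\mathbb E[\varphi f_0]=f_0(0)=0$, this point is feasible, and the claim follows. $\square$

The index set $I$ is the same for both problems. It consists of five copies of $J$, three for variables and two for constraints, and of $2N$ further indices. We let $G$ act on each copy of $J$ and fix the further indices. The *probes of an index* $(v,a)$ are those in $v$, and the further indices have none. The probes of a tuple are those of its entries.

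Choose $z^*\in G$ with $w_T^1(z^*)=\gamma$, and put $\kappa=K+1$. Call $g\in G$ *$s$-admissible* for a tuple if every probe $\pi$ of the tuple satisfies

$$\pi(g)=0\ \text{ if its time is at most }\kappa s,\qquad \pi(g)=\pi(z^*)\ \text{ if its time is at least }T-\kappa s .$$

Fix an equivariant algorithm of arity $k$, and let $\chi_s^\omega$ denote its states on $(P_\omega)$.

**Lemma 5.2** If $2\kappa s<T$ and $g$ is $s$-admissible for $\mathbf i\in I^k$, then

$$\chi_s^0(\mathbf i)=\chi_s^\gamma(\mathbf i+g).$$

*Proof* Let $s=0$. Translation by $g$ preserves the kinds of the indices, the equalities among them, the vector $b$, and all coefficients other than those of $\ell_\omega$. The latter vanish outside the objective views. For an objective view occurring in $\mathbf i$, admissibility allows us to apply (8). So the initial states agree.

Assume the claim for $s$. Let $2\kappa(s+1)<T$, and let $g$ be $(s+1)$-admissible for $\mathbf i$. Consider an orbit $\mathcal O$ of $G$ in $I$. All its indices have the same probes. Let $\Pi$ consist of these probes and those of $\mathbf i$. Then $|\Pi|\le(k+1)r=K<\kappa$. Hence there are integers

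$$\kappa s<t\le\kappa(s+1),\qquad T-\kappa(s+1)\le t'<T-\kappa s,$$

neither of which is the time of a probe in $\Pi$. Note that $t<t'$.

Apply Lemma 4.1 at $t$ and then at $t'$. We obtain $g_{\mathcal O}\in G$ such that, for $\pi\in\Pi$,

$$\pi(g_{\mathcal O})=\begin{cases}0&\text{if the time of $\pi$ is less than }t,\\ \pi(g)&\text{if it lies between $t$ and }t',\\ \pi(z^*)&\text{if it is greater than }t'.\end{cases}$$

Since $g$ is $(s+1)$-admissible, $g_{\mathcal O}$ and $g$ agree on every probe of $\mathbf i$. Thus $\mathbf i+g_{\mathcal O}=\mathbf i+g$. Moreover, for $u\in\mathcal O$, the vector $g_{\mathcal O}$ is $s$-admissible for every tuple formed from $(\mathbf i,u)$. The induction hypothesis gives

$$\chi_s^0[\mathbf i,u]=\chi_s^\gamma[\mathbf i+g,\ u+g_{\mathcal O}]\qquad(u\in\mathcal O).$$

The map $u\mapsto u+g_{\mathcal O}$ permutes $\mathcal O$. Taken over all orbits, these maps form a permutation of $I$. Hence the two multisets in (4) are equal, and so are the new states. $\square$

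We can now prove the main result.

**Theorem 5.3** Fix $k\ge3$ and $0<\delta<\frac12$. For all sufficiently large $n$ and every integer $1\le L\le n$, there are two normalized problems $(P_0)$ and $(P_\gamma)$ of order $n$, with diagonal data, that have the following properties. Put $R_0=n^{-\delta}\sqrt{nL}$.

(a) $\mathrm{opt}(P_\gamma)-\mathrm{opt}(P_0)>n2^{-L}$.

(b) Every scalar that an equivariant algorithm of arity $k$ makes available within $R_0+1$ rounds has the same value on both problems.

(c) If such an algorithm uses at most $R_0$ rounds and returns a feasible $X$ for $(P_\gamma)$, then it does not return an $L$-solution of $(P_0)$.

In particular, no equivariant algorithm of arity $k$ finds $L$-solutions of both problems in at most $R_0$ rounds.

*Proof* Let $r$ be a power of two with $r\ge30/\delta$. Let $q$ be the least power of $r$ for which $B=q^c\ge n^{1/r}$. Then $B=\Theta(n^{1/r})$. Put

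$$\Lambda=\min\{L,\lfloor nB^{-27}\rfloor\}.$$

For large $n$ we have $\Lambda\ge\max\{1,LB^{-28}\}$. Let $j\ge0$ be the largest integer with $\Lambda B^{2j+27}\le n$, and let $T=\Lambda B^j$.

Since $n\le B^r$, we have $j\le r/2$ and $T\le B^r$. The maximality of $j$ gives $T^2>\Lambda nB^{-29}$. Hence

$$T\ge B^{-29}\sqrt{nL}.$$

As $29/r<\delta$ and $R_0\ge1$, it follows that $2\kappa(R_0+1)<T$ for large $n$. Also $n_1=O(n/B)$, so we can take $N=n-3n_1\ge\frac34n$.

Lemma 5.1 now gives

$$\mathrm{opt}(P_\gamma)-\mathrm{opt}(P_0)\ge n(3/4)^{L+1}>n2^{-L},$$

which is (a).

For (b), let $\mathbf i$ be the tuple that repeats the index of $\xi_1$. It has no probes, so $g=0$ is $s$-admissible for every $s$. By Lemma 5.2, the state of $\mathbf i$ is the same on both problems after $s\le R_0+1$ rounds. Every available scalar can be read from this state.

For (c), let $X^0$ and $X^\gamma$ be the two primal outputs. One more round makes their traces available, so (b) gives

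$$\mathrm{Tr}X^0=\mathrm{Tr}X^\gamma\ge\mathrm{opt}(P_\gamma).$$

If the output $(X^0,y^0,S^0)$ is feasible for $(P_0)$ and its dual, then weak duality and (a) yield

$$X^0\bullet S^0=\mathrm{Tr}X^0-b^Ty^0\ge\mathrm{Tr}X^0-\mathrm{opt}(P_0)>n2^{-L}.\qquad\square$$

By (a) and (b), the same number of rounds is needed even to estimate the optimal value within $n2^{-L-1}$. That statement does not require feasible iterates or outputs.

## 6. Consequences for Interior-point Methods

Let $R_k(n,L)$ be the least number of rounds in which an equivariant algorithm of arity $k$ finds an $L$-solution of every normalized problem of order $n$.

**Corollary 6.1** For fixed $k\ge3$ and integers $1\le L\le n^{o(1)}$,

$$R_k(n,L)=n^{1/2+o(1)}.$$

The same holds if only LO problems are considered.

*Proof* Theorem 5.3 gives the lower bound. Theorem 2.2 and Lemma 3.1 give $R_k(n,L)=O(\sqrt nL\log n)$. $\square$

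For kernel-based methods, a single problem defeats all choices of the parameters, even choices made with full knowledge of that problem.

**Corollary 6.2** Fix $0<\delta<\frac12$. For all large $n$ and every integer $1\le L\le n$, there is a normalized LO problem of order $n$ with the following property. Start at $(E,0,E)$ and take at most $n^{-\delta}\sqrt{nL}$ NT steps that keep $X$ and $S$ positive definite. Each step may use its own kernel function, its own $\mu>0$, and its own real primal and dual step sizes. Then the duality gap remains greater than $n2^{-L}$.

*Proof* Take $(P_0)$ from Theorem 5.3, with $k=3$ and with $\delta/2$ in place of $\delta$. Consider any such sequence of steps on $(P_0)$. Build its kernels, barrier parameters and step sizes into an algorithm that skips a step whenever the step would destroy positive definiteness.

This algorithm reproduces the given sequence on $(P_0)$ and stays feasible on $(P_\gamma)$. By Lemma 3.1 it uses $O(n^{-\delta}\sqrt{nL}\log n)$ rounds, which is at most $n^{-\delta/2}\sqrt{nL}$ for large $n$. Apply Theorem 5.3(c). $\square$

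Thus the exponent of $n$ in the bound of [21] is optimal. It cannot be lowered by extending the range of $p$ in (1), by letting $p$ depend on $n$, or by changing the kernel during the run.

More generally, Theorem 5.3 gives a worst-case lower bound of $n^{1/2-o(1)}$ iterations for halving the gap with any method whose iteration takes $n^{o(1)}$ rounds at a fixed arity. This includes the correctors and exact reweightings of Remark 3.1.

The theorem also applies to message-passing neural networks without node identifiers or random node features, which have been used to imitate IPMs [16]. A layer of such a network is a bounded number of rounds. Hence it needs $n^{1/2-o(1)}$ layers to halve the gap on all normalized LO problems of order $n$, whatever its width.

## 7. Concluding Remarks

We have shown that halving the duality gap takes $n^{1/2+o(1)}$ rounds in the worst case for equivariant algorithms of bounded arity, both in LO and in SDO. Within this class, no new kernel, barrier or direction can lower the exponent $1/2$.

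The result has three limitations. It says nothing about algorithms that break symmetry. The loss $n^{o(1)}$ leaves logarithmic factors open, and the constants are very large, so the theorem does not conflict with small iteration counts in practice. Finally, when $L$ is a power of $n$, a gap remains between our lower bound $n^{-\delta}\sqrt{nL}$ and the $O(\sqrt nL)$ iterations of Theorem 2.2. Closing this gap is a natural next problem.

## References

1. X. Allamigeon, P. Benchimol, S. Gaubert & M. Joswig: Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2 (2018), pp. 140–178.
2. X. Allamigeon, S. Gaubert & N. Vandame: No self-concordant barrier interior point method is strongly polynomial. *Proc. STOC* (2022).
3. M. Anderson, A. Dawar & B. Holm: Solving linear programs without breaking abstractions. *J. ACM*, 62 (2015).
4. Y.Q. Bai, M. El Ghami & C. Roos: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM J. Optim.*, 15 (2004), pp. 101–128.
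5. C. Berkholz & J. Nordström: Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. *Proc. LICS* (2016).
6. J.-Y. Cai, M. Fürer & N. Immerman: An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12 (1992), pp. 389–410.
7. E. de Klerk: *Aspects of Semidefinite Programming*. Kluwer (2002).
8. A. Deza, E. Nematollahi & T. Terlaky: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.*, 113 (2008), pp. 1–14.
9. D. Dobkin, R.J. Lipton & S. Reiss: Linear programming is log-space hard for P. *Inform. Process. Lett.*, 8 (1979), pp. 96–97.
10. M. Fürer: Weisfeiler–Lehman refinement requires at least a linear number of iterations. *Proc. ICALP* (2001).
11. M. Grohe, K. Kersting, M. Mladenov & E. Selman: Dimension reduction via colour refinement. *Proc. ESA* (2014).
12. L. Hella: Logical hierarchies in PTIME. *Inform. and Comput.*, 129 (1996), pp. 1–19.
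13. Y.T. Kalai, R. Raz & O. Regev: On the space complexity of linear programming with preprocessing. *Proc. ITCS* (2016).
14. Y.T. Lee & A. Sidford: Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033 (2019).
15. J. Peng, C. Roos & T. Terlaky: Self-regular functions and new search directions for linear and semidefinite optimization. *Math. Program.*, 93 (2002), pp. 129–171.
16. C. Qian, D. Chételat & C. Morris: Exploring the power of graph neural networks in solving linear optimization problems. *Proc. AISTATS* (2024).
17. L.J. Schulman: Coding for interactive communication. *IEEE Trans. Inform. Theory*, 42 (1996), pp. 1745–1756.
18. H.D. Sherali & W.P. Adams: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3 (1990), pp. 411–430.
19. Z. Song & R. Zhang: A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026).
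20. M.J. Todd & Y. Ye: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 62 (1996), pp. 233–252.
21. D. Zhao & M. Zhang: A primal-dual large-update interior-point algorithm for semi-definite optimization based on a new parametric kernel function. *Stat. Optim. Inf. Comput.*, 1 (2013), doi:10.19139/soic.v1i1.8.
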